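# Limits on the asymptotic convergence rate of the Diaconis–Holmes–Neal sampler and its homogeneous extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

With the best constant flip probability, the Diaconis–Holmes–Neal sampler for the uniform distribution on $n$ points has spectral gap asymptotic to $\pi/n$. Gade and Overton asked whether more parameters give a faster rate. We determine how much can be gained from two kinds of extra parameters. First, if every site has its own flip probability, the gap is at most $C/n$ for an absolute constant $C$, so the optimal gap has order exactly $1/n$. Second, we replace the two directions of motion by $k$ internal states and allow any translation-invariant rule on the unfolded cycle with steps $0,\pm1$. The infimum of the second largest eigenvalue modulus is then $k^{-(1+o(1))/n}$ as $n$ and $k$ both tend to infinity, at any relative speed.

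*MSC:* 60J10; 15A18; 15B51

*Keywords:* Diaconis–Holmes–Neal sampler; Markov chain optimization; Lifted Markov chains; Quadratic eigenvalue problems

## 1. Introduction

A Markov chain sampler usually has parameters that can be changed without affecting its target distribution, and one would like to choose them to make convergence fast. The asymptotic rate is governed by the *reduced spectrum* of the transition matrix, that is, its eigenvalues with one copy of 1 removed. We denote the largest modulus in the reduced spectrum by $\rho^R$ and call $1-\rho^R$ the gap. For reversible chains, minimizing $\rho^R$ is a convex problem [2], and duality shows how much improvement is possible. For nonreversible chains the objective is neither convex nor Lipschitz.

Diaconis, Holmes and Neal [6] showed that the random walk on a path is accelerated by giving the walker a direction of motion. Limits on the mixing time of such lifted chains were obtained in [4] and [1]. These do not translate into comparable limits on $\rho^R$, since a nonnormal matrix can have a long transient and small eigenvalues. Spectra of particular lifted chains on the path were recently studied in [11].

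Let us describe the sampler in the $n$-parameter form introduced by Gade and Overton [8]. Its states are the pairs $(\pm,j)$ with $1\le j\le n$, where $n\ge2$. A transition first advances one place along the cycle
$$(+,1)\to\cdots\to(+,n)\to(-,n)\to\cdots\to(-,1)\to(+,1). \tag{1.1}$$
If the site reached is $j$, the sign is then flipped with probability $p_j$. The transition matrix $K(\mathbf p)$ is doubly stochastic for every $\mathbf p\in[0,1]^n$. In the notation of [8], $p_1=x_n$ and $p_{j+1}=x_j$.

It is shown in [8] that the best constant vector $\mathbf p$ gives
$$\rho^R=\frac{\cos(\pi/n)}{1+\sin(\pi/n)}=1-\frac\pi n+O(n^{-2}). \tag{1.2}$$
The authors conjecture that no other vector does better. They prove local optimality within the reflection-symmetric family, subject to two conjectures that they verify for particular $n$. Their analysis leaves open whether a distant choice of $\mathbf p$ could give a gap of larger order than $1/n$.

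Continuous analogues do not settle the matter. The eigenvalues of $K(\mathbf p)$ near 1 correspond to those of a damped string with fixed ends, and Castro and Cox [3] showed that variable damping can make such a string decay arbitrarily fast. On the other hand, Dietert and Evans [7] state that a constant jump rate is optimal for the Goldstein–Taylor model on a circle. We do not use their argument. It depends on eigenvalue asymptotics at infinite frequency, and the min–max step in its arXiv version (Proposition 15) tests two functions separately rather than their span.

The paper is organized as follows. In Section 2 we prove that $\rho^R(K(\mathbf p))\ge1-C/n$ for all $n\ge2$ and all $\mathbf p\in[0,1]^n$. Our constant $C$ is very large, so this determines the order of the optimal gap but not its leading coefficient. In Section 3 we add internal states instead of site-dependent parameters. For translation-invariant chains with $k$ internal states and steps $0,\pm1$ on a cycle of length $2n$, we show that the optimal value of $-\log\rho^R$ is $(1+o(1))(\log k)/n$ as $\min(n,k)\to\infty$. Thus tuning all $n$ flip probabilities gains at most a bounded factor over (1.2). By contrast, for large $n$, any prescribed factor can be gained with an amount of memory independent of $n$.

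## 2. The $n$-parameter optimization problem

We compare the characteristic polynomial near $-1$ with the characteristic polynomial near $1$, through a suitably normalized ratio $R$. Positivity of the traces of powers of $K$ shows that $R$ grows at most linearly. If the gap is large, a variational argument shows that $R$ nevertheless grows substantially, and a complex-analytic argument shows that $\log R$ is nearly linear. These three properties are incompatible.

Until the proof of Theorem 1, assume that $0<p_j<1$ for all $j$. Write $K=K(\mathbf p)$ and $\chi(\lambda)=\det(\lambda I-K)$.

### 2.1. Reduction to two symmetric pencils

Let $L_N$ be the Laplacian of the path, so that $w^TL_Nw=\sum_{j<n}(w_{j+1}-w_j)^2$. Let $E=[e_1\ e_n]$ and put $L_D=L_N+2EE^T$. The subscripts stand for Neumann and Dirichlet boundary conditions. The eigenvalues of $L_D$ are $4\sin^2(\pi h/2n)$ for $1\le h\le n$, with eigenvectors $\big(\sin(\pi h(j-\frac12)/n)\big)_j$. Define
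$$B=\operatorname{Diag}\Big(\frac{p_j}{1-p_j}\Big),\qquad T_*=L_*+(\lambda-\lambda^{-1})B+(\lambda+\lambda^{-1}-2)I,\quad *\in\{D,N\}.$$

**Lemma 1.** *Let $c=\prod_j(1-p_j)$. For $\lambda\ne0,\pm1$,*
$$\chi(\lambda)=c\lambda^n\,\frac{\lambda-1}{\lambda+1}\det T_D,\qquad \chi(-\lambda)=c\lambda^n\,\frac{\lambda+1}{\lambda-1}\det T_N. \tag{2.1}$$

**Proof.** Both sides are rational in $\lambda$, so we may assume $|\lambda|>1$. Let $S$ be the permutation matrix of (1.1), let $\Pi=\operatorname{Diag}(p_j)$, and let $U$ have columns $e_{(+,j)}-e_{(-,j)}$. With $A=2I-L_D$, we have
$$K=S(I-U\Pi U^T),\qquad U^TU=2I,\qquad (S+S^{-1})U=UA.$$
The permutation exchanging the two signs conjugates $S$ to $S^{-1}$ and sends $U$ to $-U$. Hence $U^T(\lambda I-S)^{-1}SU$ is unchanged when $S$ is replaced by $S^{-1}$. Averaging the two expressions gives
$$U^T(\lambda I-S)^{-1}SU=(\lambda A-2I)G^{-1},\qquad G=(\lambda^2+1)I-\lambda A.$$
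It follows that
$$\chi(\lambda)=(\lambda^{2n}-1)\,\frac{\det\big(G+\Pi(\lambda A-2I)\big)}{\det G}.$$
Now $G+\Pi(\lambda A-2I)=\lambda(I-\Pi)T_D$, while
$$\det G=\prod_{h=1}^n\Big(\lambda^2+1-2\lambda\cos\frac{\pi h}n\Big)=(\lambda^{2n}-1)\frac{\lambda+1}{\lambda-1}.$$
This proves the first identity. Conjugation by $\operatorname{Diag}((-1)^j)$ takes $L_D$ to $4I-L_N$. It therefore takes $T_D$, evaluated at $-\lambda$, to $-T_N$, evaluated at $\lambda$. This gives the second identity. □

For $|s|\le1/2$ we substitute $\lambda=s+\sqrt{1+s^2}$ and obtain
$$T_*(s)=L_*+2sB+\kappa(s)I,\qquad \kappa(s)=\frac{2s^2}{1+\sqrt{1+s^2}}.$$
On this disc, $|\kappa(s)|\le2|s|^2$ and $|\lambda-1|\le2|s|$. For real $s$ we have $\frac23s^2\le\kappa(s)\le s^2$. Write $D(s)=\det T_D(s)$ and $N(s)=\det T_N(s)$.

In Lemmas 2–4 we make the following assumption.

**(H)** *The number $r$ satisfies $r\le1/2$ and $\Gamma:=nr\ge16$, and the reduced spectrum of $K$ does not meet the closed discs of radius $2r$ centered at $1$ and $-1$.*

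By Lemma 1, both $D(s)$ and $N(s)/s$ are then analytic and nonzero for $|s|\le r$. In particular, the symmetric matrix $T_D(s)$ is nonsingular for $-r\le s\le r$. It is positive definite at $s=0$, and hence on the whole interval. In the semidefinite order this gives
$$2\tau B\preceq L_D+\tau^2I,\qquad 0\le\tau\le r. \tag{2.2}$$
This way of treating real eigenvalues is familiar from the damped string [5].

The ratio we study, and its logarithm, are
$$R(s)=\frac{N(s)}{sD(s)},\qquad H(s)=\log\frac{R(s)}{R(0)},\qquad H(0)=0.$$
Every principal minor of $L_N$ of order $n-1$ equals 1, by the matrix-tree theorem, and $\det L_D=4n$. Therefore
$$R(0)=\frac{\operatorname{tr}B}{2n}>0. \tag{2.3}$$
The function $H$ is analytic for $|s|\le r$ and real on $[-r,r]$.

### 2.2. Growth of $R$ on the real axis

**Lemma 2.** *Under* (H), *$\sigma H'(\sigma)\le1$ for $0<\sigma\le r$.*

**Proof.** For $s>0$ we have $\lambda>1$ and $(\lambda-1)/(\lambda+1)=s/(1+\sqrt{1+s^2})$. By (2.1),
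$$\frac{R(s)}s=\frac1{(1+\sqrt{1+s^2})^2}\,\frac{\det(I+K/\lambda)}{\det(I-K/\lambda)}=\frac1{(1+\sqrt{1+s^2})^2}\exp\Big(2\sum_{t\text{ odd}}\frac{\operatorname{tr}K^t}{t\lambda^t}\Big).$$
The traces are nonnegative and $\lambda$ increases with $s$, so $R(s)/s$ is nonincreasing. □

For a bound in the other direction we introduce the bordered matrix
$$M(s)=\begin{bmatrix}T_D(s)&-2E\\-2E^T&2I_2\end{bmatrix},\qquad \det M(s)=4N(s).$$
For real $s$, its quadratic form at $(w,y)\in\mathbb R^n\times\mathbb R^2$ is
$$w^TL_Nw+2\|E^Tw-y\|^2+2s\,w^TBw+\kappa(s)\|w\|^2. \tag{2.4}$$
In particular, $M(s)$ is positive definite for $s>0$.

**Lemma 3.** *Under* (H), *$R(\sigma)\ge\sqrt{n\sigma}\,R(0)/816$ for $1/n\le\sigma\le r$.*

**Proof.** Let $\Lambda$ be the $2\times2$ Schur complement of $T_D(\sigma)$ in $M(\sigma)$. Then $\det\Lambda=4\sigma R(\sigma)$, and $y^T\Lambda y$ is the minimum over $w$ of (2.4) at $s=\sigma$.

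For every $w$ and every $j$, telescoping and the Cauchy–Schwarz inequality give
$$w_1^2\le w_j^2+2\|w\|(w^TL_Nw)^{1/2}.$$
Averaging over $j$ and using $1/n\le\sigma$, we find
$$\sigma w_1^2\le2\sigma^2\|w\|^2+w^TL_Nw\le3\,w^TT_N(\sigma)w.$$
The same holds for $w_n$. Hence
$$\sigma\|y\|^2\le12\,w^TT_N(\sigma)w+2\sigma\|E^Tw-y\|^2,$$
and so $\Lambda\succeq(\sigma/12)I$.

Now take $y=(1,1)^T$ and put $F=y^T\Lambda y$. Then $F\ge\sigma/6$, and the larger eigenvalue of $\Lambda$ is at least $F/2$. Consequently
$$R(\sigma)\ge\frac1{4\sigma}\cdot\frac\sigma{12}\cdot\frac F2=\frac F{96}. \tag{2.5}$$

Let $w$ be the minimizer for this $y$, and put $v=e-w$, where $e$ is the vector of ones. The terms of (2.4) are nonnegative, and the first two add up to $v^TL_Dv$. Thus
$$v^TL_Dv\le F,\qquad w^TBw\le\frac F{2\sigma},\qquad \|v\|^2\le2n+2\|w\|^2\le2n+\frac{3F}{\sigma^2}.$$
Set $\tau=\sqrt{\sigma/n}\le\sigma$. Then $\tau^2\|v\|^2\le2\sigma+3F\le15F$, so (2.2) yields $v^TBv\le8F/\tau$. Therefore
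$$\operatorname{tr}B=e^TBe\le2v^TBv+2w^TBw\le17F/\tau.$$
By (2.3), $R(0)\le17F/(2\sqrt{n\sigma})$. Comparing this with (2.5) proves the lemma. □

### 2.3. Near-linearity of $\log R$

The entries of $B$ may be large near the ends of the path, which makes it hard to estimate $D$ and $N$ separately. We show that they share a factor, and that what remains of each is a bounded determinant of order at most $\Gamma+2$.

**Lemma 4.** *Under* (H), *$|H''(s)|\le6144\,\Gamma/r^2$ for $|s|\le r/4$.*

**Proof.** Let $s_0=r/4$, and give $\mathbb C^{n+2}$ the inner product defined by $M(s_0)$. Suppose $|s|\le r/2$. By (2.4) and the Cauchy–Schwarz inequality, the sesquilinear form of $M(s)$ has norm at most
$$\max\{1,\ |s|/s_0,\ |\kappa(s)|/\kappa(s_0)\}\le12.$$

Identify $\mathbb C^n$ with $\mathbb C^n\times\{0\}$. Let $V\subseteq\mathbb C^n$ be spanned by the eigenvectors of $L_D$ with eigenvalue at least $4r^2$. Since $\sin(\pi h/2n)\ge h/n$, the codimension of $V$ in $\mathbb C^n$ is at most $\Gamma$. For $v\in V$, inequality (2.2) with $\tau=r$ gives
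$$\operatorname{Re}v^*T_D(s)v\ge v^*\big(L_D-rB-\tfrac12r^2I\big)v\ge v^*\big(\tfrac12L_D-r^2I\big)v\ge\tfrac14v^*L_Dv$$
and
$$v^*T_D(s_0)v\le v^*\big(\tfrac54L_D+\tfrac5{16}r^2I\big)v\le2v^*L_Dv.$$
The compression of the form to $V$ is therefore invertible, and its inverse has norm at most 8.

Write the form in an orthonormal basis adapted to $V\subseteq\mathbb C^n\subset\mathbb C^{n+2}$. Let $\Delta(s)$ be the determinant of the block belonging to $V$, so that $\Delta(s_0)=1$. The blocks belonging to $\mathbb C^n$ and $\mathbb C^{n+2}$ have determinants $D(s)/D(s_0)$ and $N(s)/N(s_0)$. In each of them, the Schur complement of the $V$ block has order at most $\Gamma+2$ and norm at most $12+8\cdot12^2=1164$. Hence
$$f_1(s)=\frac{D(s)}{D(s_0)\Delta(s)},\qquad f_2(s)=\frac{s_0N(s)}{sN(s_0)\Delta(s)}$$
are bounded in modulus by $1164^{\Gamma+2}\le e^{8\Gamma}$ on $|s|\le r/2$. For $f_2$ we use the bound on the boundary circle and the maximum principle.

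Both functions are analytic and nonzero on this disc, and both equal 1 at $s_0$. Let $g_i=\log f_i$ with $g_i(s_0)=0$. The harmonic function $8\Gamma-\operatorname{Re}g_i$ is nonnegative and equals $8\Gamma$ at $s_0$. By Harnack's inequality it is at most $24\Gamma$ at 0. By Carathéodory's inequality, the $j$th Taylor coefficient of $g_i$ at 0 has modulus at most $48\Gamma(2/r)^j$ for $j\ge1$. For $|s|\le r/4$, it follows that
$$|g_i''(s)|\le\frac{192\,\Gamma}{r^2}\sum_{j\ge2}j(j-1)2^{2-j}=\frac{3072\,\Gamma}{r^2}.$$
Finally, $H$ differs from $g_2-g_1$ by a constant. □

We can now prove our first main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge2$ and every $\mathbf p\in[0,1]^n$, the reduced spectrum of $K(\mathbf p)$ contains a point within distance $C/n$ of $1$ or of $-1$. Consequently,*
$$\frac\pi n-O(n^{-2})\le\max_{\mathbf p\in[0,1]^n}\big(1-\rho^R(K(\mathbf p))\big)\le\frac Cn.$$

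**Proof.** The reduced spectrum depends continuously on $\mathbf p$, so it suffices to treat $\mathbf p\in(0,1)^n$. Put $m=816^2\exp(4)$, $\Gamma=4000m^2$ and $C=4\Gamma$. If $n<2\Gamma$, then $C/n>2$ and the first assertion is trivial.

Otherwise let $r=\Gamma/n$, and suppose that (H) holds. At $\sigma=m/n\le r/4$, Lemma 3 gives $H(\sigma)\ge2$. By Lemmas 2 and 4,
$$1\le H(\sigma)-\sigma H'(\sigma)=-\int_0^\sigma sH''(s)\,ds\le\frac{3072\,\Gamma\sigma^2}{r^2}=\frac{3072\,m^2}\Gamma<1.$$
So (H) fails, and the reduced spectrum contains a point within $2\Gamma/n$ of $1$ or $-1$. The lower bound on the maximum gap is (1.2). □

The constant obtained in this way is about $2\times10^{19}$. We have not tried to reduce it, and we do not identify the minimizing $\mathbf p$.

## 3. The $k$-state optimization problem

We now use the same rule at every site and enlarge the memory of the walker. The notation of this section is independent of that of Section 2.

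A *homogeneous lift with $k$ internal states* is specified by nonnegative $k\times k$ matrices $P_{-1},P_0,P_1$ whose sum is stochastic. It is the chain $Q$ on $\mathbb Z_{2n}\times\{1,\dots,k\}$ that moves from $(j,a)$ to $(j+v,b)$ with probability $P_v(a,b)$. The matrices may depend on $n$. If $Q$ is ergodic, its position is uniform in equilibrium. Identifying $j$ with $1-j$ then gives a sampler for the uniform distribution on $\{1,\dots,n\}$ that moves at most one site per step.

By Fourier transformation, the spectrum of $Q$ is the union of the spectra of the blocks
$$P(\theta_h)=\sum_vP_ve^{iv\theta_h},\qquad \theta_h=\frac{\pi h}n,\quad -n<h\le n.$$
Let $\rho_{n,k}$ be the infimum of $\rho^R(Q)$ over ergodic homogeneous lifts with at most $k$ internal states.

The one-parameter sampler comes from the lift whose two internal states are the directions $\pm$, by identifying $(j,\pm)$ with $(1-j,\mp)$. The identification removes a parity eigenvalue $-1$ from the block $P(\pi)$. To cover this case, we prove the lower bound without using $P(\pi)$. Our construction will control all the blocks.

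### 3.1. A lower bound

A short trajectory cannot reach the opposite side of the cycle, and this forces a linear relation among traces. The argument is in the spirit of eigenvalue bounds for stochastic matrices without short cycles [10].

**Proposition 1.** *Let $Q$ be a homogeneous lift with $k$ internal states, and let $w$ be even with $2\le w<n$. Then*
$$\rho^R(Q)^{\,n-w}\ge\frac w{2nk}.$$
*This remains true if the eigenvalues of $P(\pi)$ are disregarded.*

**Proof.** The normalized Fejér kernel
$$\varphi(\theta)=\Big(\frac{\sin(w\theta/2)}{w\sin(\theta/2)}\Big)^2$$
is a nonnegative trigonometric polynomial of degree $w-1$. It satisfies $\varphi(0)=1$, $\varphi(\pi)=0$ and $\sum_h\varphi(\theta_h)=2n/w$. Since $\varphi(\theta)\operatorname{tr}P(\theta)^{n-w}$ has degree less than $n$,
$$\sum_h(-1)^h\varphi(\theta_h)\operatorname{tr}P(\theta_h)^{n-w}=0.$$
The eigenvalue 1 of $P(0)$ contributes 1 to this sum. The other eigenvalues contribute at most $(2nk/w)\rho^R(Q)^{n-w}$ in modulus, and those of $P(\pi)$ contribute nothing. □

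To match this bound we combine a *mover*, which makes the position nearly uniform in little more than $n$ steps, with a *clock*, which restarts the mover. Clocks are used in [1] to obtain mixing in diameter time from prescribed initial states. Here the clock must also forget its own initial state quickly, and the total number of internal states must not grow with $n$.

### 3.2. Construction of the clock

The clock is a renewal process. We need all its renewal intervals to be long and all nontrivial roots of its characteristic equation to be far from the unit circle. Related manipulations of generating functions occur in the nonnegative inverse eigenvalue problem [9].

**Lemma 5.** *Let $m\ge2$ be an integer and let $\xi>1$. There is a polynomial $f(z)=\sum_{L=m}^df_Lz^L$ with $f_L\ge0$, $f(1)=1$ and $d\le m^2\xi^m$, such that $(1-f(z))/(1-z)$ has no zero in $|z|<\xi$.*

**Proof.** Start with $f(z)=z$. We remove the terms of degrees $\ell=1,\dots,m-1$ in turn.

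Suppose that $f$ has no terms of degree less than $\ell$, and let $c\le1$ be its coefficient of $z^\ell$. Put $M=\lceil\xi^\ell\rceil$ and $a(z)=(c/M)z^\ell$. Perform $M$ times the replacement
$$f\longmapsto f-a+af.$$
The product $af$ has only terms of degree at least $2\ell$. So each replacement lowers the coefficient of $z^\ell$ by $c/M$, keeps all coefficients nonnegative, and preserves $f(1)=1$. It multiplies $1-f$ by $1+a$, which has no zero in $|z|<\xi$.

The final degree is at most $1+\sum_{\ell<m}\ell\lceil\xi^\ell\rceil\le m^2\xi^m$. □

### 3.3. Construction of the mover

**Lemma 6.** *Let $0<\varepsilon<1$, and let $q$ be an integer that is sufficiently large in terms of $\varepsilon$. For every $n$ there is a homogeneous lift, not necessarily ergodic, with at most $q^{17}$ internal states and the following property. For a suitable initial internal distribution $\nu$, its displacement $X_t$ after $t$ steps satisfies*
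$$\big|\mathbb E\,e^{i\theta_hX_t}\big|\le5e^{-q/4}\qquad\text{for all }h\ne0\text{ and }t\ge(1+3\varepsilon)n.$$

**Proof.** Put $J=q^2$ and $N=q^8$. If $n\le N$, choose a displacement uniformly from $\{-n+1,\dots,n\}$, walk there using a signed counter, and rest. This uses $2n$ states, and the expectation vanishes for $t\ge n$. We may therefore assume $n>N$.

A *run* with parameter $p$ is an internal state in which the walker steps in a fixed direction, leaving the state with probability $p$ after each step. The displacement in a run to the right has characteristic function
$$z_p(\theta)=\frac p{e^{-i\theta}-1+p}.$$
The mover chooses $j\in\{0,\dots,N-1\}$ with probabilities $w_j$, to be specified. It makes $j$ runs to the right and $N-j$ runs to the left, each with parameter $p=N/n$. It then makes $q$ runs to the right with parameter $p'=q/(\varepsilon n)\le1$, after which it rests. This requires at most $N^2+q+1\le q^{17}$ states. The final displacement satisfies
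$$\mathbb E\,e^{i\theta_hX_\infty}=\overline{z_p(\theta_h)}^{\,N}\Big(\sum_{j=0}^{N-1}w_j\omega_h^j\Big)z_{p'}(\theta_h)^q,\qquad \omega_h=\frac{z_p(\theta_h)}{\overline{z_p(\theta_h)}}. \tag{3.1}$$

We choose the $w_j$ so that the sum in (3.1) vanishes for $0<|h|\le J$. In this range,
$$1/z_p(\theta_h)=1-i\pi h/N+O(J^2/N^2),$$
with an absolute implied constant. Writing $\zeta=e^{2\pi i/N}$, we get $\omega_h=\zeta^h+O(J^2/N^2)$. Since $|\omega_h|=1$, it follows that $\omega_h^j=\zeta^{hj}+O(J^2/N)$ for $0\le j<N$. Therefore the matrix
$$G_{hl}=\frac1N\sum_{j=0}^{N-1}\omega_h^j\zeta^{-lj},\qquad |h|,|l|\le J,$$
satisfies $\|G-I\|_1=O(J^3/N)\le1/4$ for large $q$.

Let $c=G^{-1}e_0$, where $e_0$ is the unit vector with index 0. Then $\|c-e_0\|_1\le1/3$. Since $G_{-h,-l}=\overline{G_{hl}}$, uniqueness gives $c_{-l}=\overline{c_l}$. The numbers
$$w_j=\frac1N\sum_{|l|\le J}c_l\zeta^{-lj}$$
are thus real and positive. The equation $Gc=e_0$ says that they sum to 1 and that (3.1) vanishes for $0<|h|\le J$.

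For $J<|h|\le n$ we have $|e^{-i\theta_h}-1|\ge2|h|/n$, and so
$$|z_{p'}(\theta_h)|^{-1}\ge2\varepsilon J/q-1\ge3.$$
Hence (3.1) has modulus at most $3^{-q}$ for every $h\ne0$.

It remains to bound the time taken. The length $Y$ of a run with parameter $p$ satisfies
$$\mathbb E\,e^{ypY}=\frac p{e^{-yp}-1+p}\le\frac1{1-y},\qquad 0\le y<1.$$
For $0<\delta\le1$, apply Markov's inequality with $y=\delta/(1+\delta)$. It shows that $b$ such runs last longer than $(1+\delta)b/p$ with probability at most $e^{-b(\delta-\log(1+\delta))}\le e^{-b\delta^2/4}$.

So the first $N$ runs take at most $(1+\varepsilon)n$ steps and the last $q$ take at most $2\varepsilon n$ steps, except with probability at most $e^{-N\varepsilon^2/4}+e^{-q/4}\le2e^{-q/4}$. For $t\ge(1+3\varepsilon)n$, replacing $X_\infty$ by $X_t$ therefore changes (3.1) by at most $4e^{-q/4}$. □

The mover is tuned to the individual frequencies $\theta_h$. This distinguishes our setting from that of [12], where only an interval containing the spectrum of a symmetric iteration is known and more than one memory slot is shown not to help.

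### 3.4. Combining the clock and the mover

**Proposition 2.** *Let $0<\varepsilon<1$, and let $\gamma$ be sufficiently large in terms of $\varepsilon$. For every $n\ge1/\varepsilon$ there is an ergodic homogeneous lift $Q$ with at most $e^{(1+\varepsilon)\gamma}$ internal states such that*
$$\rho^R(Q)\le\exp\Big(-\frac{\gamma-1}{(1+4\varepsilon)n}\Big).$$

**Proof.** Put $t_0=(1+3\varepsilon)n$, and choose an integer $m$ and a probability $p$ by
$$(m,p)=\begin{cases}\Big(\lceil\gamma^2\rceil,\ \dfrac{\lceil\gamma^2\rceil}{(1+4\varepsilon)n}\Big),&\text{if }(1+4\varepsilon)n>\lceil\gamma^2\rceil,\\[2mm] \big(\lceil t_0\rceil,\ 1\big),&\text{otherwise.}\end{cases}$$
In both cases $m\le\lceil\gamma^2\rceil$ and $t_0\le m/p\le(1+4\varepsilon)n$. Set
$$\xi=e^{\gamma/m},\qquad \rho_*=1-p+p/\xi.$$
In the first case, $-\log\rho_*\ge p(1-e^{-\gamma/m})\ge(\gamma-1)p/m$. In the second, $-\log\rho_*=\gamma/m$. It therefore suffices to achieve $\rho^R(Q)\le\rho_*$.

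Take $f$ from Lemma 5 and the mover from Lemma 6 with $q=\lceil12\gamma\rceil$. An internal state of $Q$ consists of a counter $\ell\in\{1,\dots,d\}$ and a state of the mover. In each transition the mover takes one step. Then, independently with probability $p$, the clock *ticks*, with the following effects:

- The counter is decreased by one.
- If its new value is a multiple of $m$, including 0, the mover's internal state is redrawn from $\nu$.
- If its new value is 0, the counter is independently reset to $L$ with probability $f_L$. We call this a *renewal*.

The number of internal states is at most $m^2e^\gamma q^{17}$, which is at most $e^{(1+\varepsilon)\gamma}$ for large $\gamma$.

Write $P(\theta)=W+u\eta^T$, where the rank-one term contains the renewal transitions and $\eta=(f_L)\otimes\nu$. The matrix $W$ is block triangular with respect to the counter. Its diagonal blocks are $1-p$ times the Fourier block of the mover, so its spectral radius is at most $1-p$. For $|\lambda|>\rho_*$, therefore,
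$$\det(\lambda I-P(\theta))=\det(\lambda I-W)\,\big(1-\Phi_\theta(\lambda)\big),$$
where the first factor is nonzero and
$$\Phi_\theta(\lambda)=\eta^T(\lambda I-W)^{-1}u=\mathbb E\big[\lambda^{-T}e^{i\theta X}\big].$$
Here $T$ and $X$ are the time and the displacement between consecutive renewals.

For $\theta=0$ we have $\Phi_0(\lambda)=f(z)$ with $z=p/(\lambda-1+p)$. The condition $|\lambda|>\rho_*$ implies $|z|<\xi$. By Lemma 5, the only eigenvalue of $P(0)$ in this region is 1, and it is simple.

Now let $\theta=\theta_h$ with $h\ne0$. Given $L$, the period between renewals splits into independent pieces. The first consists of fewer than $m$ ticks and may be empty. It is followed by $\lfloor L/m\rfloor\ge1$ full pieces of $m$ ticks, each beginning with a freshly initialized mover.

The waiting time $Y$ for one tick satisfies $\mathbb E\rho_*^{-Y}=\xi$. So the first piece contributes a factor of modulus at most $\xi^m=e^\gamma$.

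The duration $\tau$ of a full piece is independent of the mover. By Lemma 6, such a piece contributes a factor of modulus at most
$$\beta=5e^{-q/4}\,\mathbb E\rho_*^{-\tau}+\rho_*^{-t_0}\Pr(\tau<t_0).$$
We have $\mathbb E\rho_*^{-\tau}=e^\gamma$. The arithmetic–geometric mean inequality gives $\rho_*\ge\xi^{-p}$, and hence $\rho_*^{-t_0}\le e^\gamma$.

In the second case of the definition of $(m,p)$, we have $\tau=m\ge t_0$. In the first case, the number of ticks in $\lfloor t_0\rfloor$ steps is binomial with mean at most $m(1+3\varepsilon)/(1+4\varepsilon)$. Chernoff's bound then gives $\Pr(\tau<t_0)\le e^{-c\gamma^2}$ for some $c=c(\varepsilon)>0$. In both cases,
$$e^\gamma\beta\le5e^{-\gamma}+e^{2\gamma-c\gamma^2}<1$$
for large $\gamma$. Since there is at least one full piece, $|\Phi_\theta(\lambda)|\le e^\gamma\beta<1$. Thus $P(\theta_h)$ has no eigenvalue with $|\lambda|>\rho_*$.

We have shown that $\rho^R(Q)\le\rho_*<1$. The chain therefore has a unique recurrent class, and this class is aperiodic. Being unique, it is invariant under translations. Restricting $Q$ to it gives an ergodic homogeneous lift, and can only remove internal states and eigenvalues. □

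Take $\gamma=(\log k)/(1+\varepsilon)$ in Proposition 2 and $w=2\lceil\varepsilon n/2\rceil$ in Proposition 1. For $n$ and $k$ sufficiently large in terms of $\varepsilon$, we obtain
$$\frac{(\log k)/(1+\varepsilon)-1}{(1+4\varepsilon)n}\le-\log\rho_{n,k}\le\frac{\log k+\log(2/\varepsilon)}{(1-\varepsilon)n-2}.$$
Since $\varepsilon$ is arbitrary, we have proved our second main result.

**Theorem 2.** *For every $\delta>0$ there is a $k_0$ such that, whenever $n\ge k_0$ and $k\ge k_0$,*
$$k^{-(1+\delta)/n}\le\rho_{n,k}\le k^{-(1-\delta)/n}.$$

In particular, for large $n$, improving the rate in (1.2) by a large factor $a$ with a homogeneous lift requires $\exp((\pi+o(1))a)$ internal states, and this many suffice. By Theorem 1, no choice of flip probabilities in the original sampler achieves such a factor once $a$ exceeds an absolute constant.
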